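# Fast Rotations for the Deconvolution of Mixed Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp guarantees for convex demixing assume that each signal is rotated by a uniformly random orthogonal matrix, which takes order $n^2$ operations to apply. This paper shows that a product of $n\,\mathrm{polylog}(n)$ random plane rotations can take its place. The main result is a comparison theorem for fixed optimization problems in which the rotation enters through a bilinear term. It covers arbitrary maximization problems and finite minima of convex–concave saddle problems. The optimal value has nearly the same distribution under both rotations, with an error that is a vanishing fraction of the problem's Gaussian complexity. As a consequence, the demixing phase transition holds for fast rotations and arbitrary compact atomic sets. With correctly balanced weights, $k$ signals of total statistical dimension $\Delta$ are stably recovered from $m\ge(1+\varepsilon)\Delta$ measurements, and are not recovered from $m\le(1-\varepsilon)\Delta$. This holds with high probability when $m\ge C\varepsilon^{-2}(k+\log n)$, using $n\,\mathrm{poly}(k/\varepsilon,\log n)$ plane rotations per signal. The polynomial has large degree, so the savings are asymptotic.

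## I. Introduction

In the demixing problem, $k$ structured signals in $\mathbb R^n$ must be recovered from $m\le n$ measurements of their sum,
$$b=M\sum_{i=1}^k x_i^\natural+\eta,\qquad \|\eta\|\le\alpha. \tag{1}$$
Each $x_i^\natural$ is a nonnegative combination of a few atoms from a set $\mathcal A_i$. This structure is promoted by the gauge $\gamma_{\mathcal A_i}$ of $\operatorname{conv}(\mathcal A_i\cup\{0\})$.

Separation requires the structures to be incoherent. The standard way to ensure this for general atomic sets is to rotate each signal by an independent Haar-distributed matrix. Recovery then has a sharp threshold at the total statistical dimension of the descent cones [2], [3].

A first-order solver must apply these dense rotations at every iteration. Fan, Jeong, Joshi, and Friedlander [1] point out this cost and suggest looking for a fast random transform that induces incoherence. We show that such a transform exists, that one choice serves all atomic sets, and that it preserves the sharp threshold.

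### A. Kac's walk

For a coordinate pair $e=\{a<b\}$, let $E_e=\mathbf e_a\mathbf e_b^T-\mathbf e_b\mathbf e_a^T$. A *step* is the plane rotation $\exp(\phi E_e)$, where the pair $e$ and the angle $\phi$ are uniform and independent. *Kac's walk of length $N$* is a product of $N$ independent steps [4]. It and its transpose can be applied in place with $O(N)$ operations.

Counting dimensions shows that the walk is singular with respect to Haar measure when $N<\binom n2$. We prove that a large class of optimization problems cannot detect the difference once $N\ge n\,\mathrm{polylog}(n)$.

### B. The two-stage method

Given weights $\lambda_i>0$, let $\mathcal A_S=\sum_i\lambda_i(\mathcal A_i\cup\{0\})$. The method of [1] first decompresses and then deconvolves:
$$x_S^*\in\operatorname*{argmin}_x\ \{\gamma_{\mathcal A_S}(x):\|Mx-b\|\le\alpha\},\tag{P1}$$
$$(x_i^*)\in\operatorname*{argmin}_{x_1,\dots,x_k}\Big\{\max_i\gamma_{\lambda_i\mathcal A_i}(x_i):\sum_i x_i=x_S^*\Big\}.\tag{P2}$$
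The gauge $\gamma_{\mathcal A_S}$ is the polar convolution of the individual gauges [5]. Every output therefore solves
$$\text{minimize }\ \max_i\gamma_{\lambda_i\mathcal A_i}(x_i)\quad\text{subject to }\ \Big\|M\sum_i x_i-b\Big\|\le\alpha.\tag{2}$$

### C. Related work

Amelunxen et al. [3] and McCoy and Tropp [2] located the demixing threshold for Haar rotations. Fan et al. [1] gave explicit error bounds under stronger sampling conditions.

Donoho and Tanner [6] observed that such thresholds persist for other matrices. Oymak and Tropp [7] proved universality for general sets and matrices with independent entries. Dudeja, Sen, and Lu [8] treated structured matrices in regression with separable regularizers and random signals.

A second line of work studies fast dimension reduction [9]–[14]. Oymak, Recht, and Soltanolkotabi [12] embed arbitrary sets, with a polylogarithmic loss in dimension. Jain et al. [13] use Kac's walk to embed finite sets in a dimension that is optimal up to a constant. Losses of either kind prevent these results from locating a phase transition.

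| Reference | Fast transform | Arbitrary structures | Sharp threshold | Explicit error bound |
|---|---|---|---|---|
| McCoy and Tropp [2] | ✗ | ✓ | ✓ | ✗ |
| Fan et al. [1] | ✗ | ✓ | ✗ | ✓ |
| Oymak et al. [12] (one set) | ✓ | ✓ | ✗ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

Full mixing of Kac's walk takes roughly $n^2$ steps [15], [16]. Pillai, Smith, and Vaikuntanathan [17] show that certain restricted tests behave as under Haar measure much earlier. The tests considered here may optimize over the whole sphere and need not be efficiently computable.

Our proof uses several existing ideas.

- The subgaussian estimate combines arguments of Rudelson and Vershynin [10] and Krahmer and Ward [11] with lemmas from [13].
- The principle that a vector is flat in most of several incoherent bases appears in Indyk [22].
- The comparison on trees is a multiscale form of the inequalities of Gordon [18] and Kahane [20], with errors allowed as in Chatterjee [21].
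- The treatment of matrix products follows Huang et al. [24], and the contraction argument is in the spirit of Oliveira [23].

### D. Roadmap and contributions

Section II reduces an optimization problem to a finite game. Section III finds small Gaussian perturbations inside Kac's walk. Section IV replaces them by dense Gaussian matrices and obtains the comparison theorem. Section V treats demixing. All proofs are in the Appendix.

The contributions are the following.

- We compare Kac's walk of near-linear length with Haar measure for all programs in Definition 1 (Theorem 1). The index sets need no separability, symmetry, or delocalization, and may have any Gaussian width.
- We obtain Gordon's embedding theorem, with asymptotically sharp constants, for a fast matrix (Corollary 2).
- We prove both sides of the demixing phase transition for fast rotations, with an explicit error bound, when the weights are balanced and $m\ge C\varepsilon^{-2}(k+\log n)$ (Theorem 2).

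### E. Notation and assumption

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbb B^n$ is the unit ball. For a standard Gaussian vector $g$, the Gaussian width of a set is $\omega(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$. The statistical dimension of a closed convex cone is $\delta(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}g\|^2$, where $\Pi$ denotes projection. Recall that $\omega(\mathcal K\cap\mathbb B^n)^2\le\delta(\mathcal K)$.

One parameter $\Lambda$ controls both accuracy and failure probability.

**Assumption 1 (Accuracy parameter).** We have $n\ge2$ and $C_0\log n\le\Lambda\le n/C_0$, where $C_0$ is a sufficiently large absolute constant.

The letter $C$ denotes absolute constants that do not depend on $C_0$. Each can thus be absorbed into a fixed positive power of $\Lambda$. A quantity is *negligible* if it is at most $\Lambda^C\mathrm e^{-\Lambda}$.

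For real random variables, we write $X\approx_aY$ if, for all $t$,
$$\mathbb P(X>t+a)\le\mathbb P(Y>t)+\text{negligible},$$
and the same holds with $X$ and $Y$ exchanged. These relations can be chained by adding the errors, and they can be proved conditionally.

## II. Reducing a program to a game

**Definition 1 (Programs).** Let $\mathcal X,\mathcal Y\subseteq\mathbb B^n$ be nonempty. A *program* is a function $F$ on $\mathrm{SO}(n)$ of one of two types.

a) For an arbitrary bounded function $\psi$,
$$F(A)=\sup_{x\in\mathcal X,\ y\in\mathcal Y}\ \{\langle y,Ax\rangle+\psi(x,y)\}.$$

b) For nonempty sets $\mathcal U_a,\mathcal V_a$, maps $x_a:\mathcal U_a\to\mathcal X$ and $y_a:\mathcal V_a\to\mathcal Y$, and bounded functions $\psi_a$,
$$F(A)=\min_{1\le a\le r}\ \inf_{u\in\mathcal U_a}\ \sup_{v\in\mathcal V_a}\ \{\langle y_a(v),Ax_a(u)\rangle+\psi_a(u,v)\},$$
where the infimum and supremum can be exchanged for every $a$ and $A$.

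The *complexity* of the program is
$$\chi=\omega(\mathcal X)+\omega(\mathcal Y)+\sqrt{1+\log r},$$
with $r=1$ for type (a).

By the minimax theorem, the exchange condition holds when the sets are compact and convex, the maps are linear, and $\psi_a$ is continuous and convex–concave. The outer minimum lets us cover a nonconvex domain by convex pieces.

Under a Haar rotation, the bilinear term is $O(\chi/\sqrt n)$ with high probability. This can be as small as $n^{-1/2}$, and we need an error of lower order. We therefore let the two players reveal their vectors from coarse scales to fine ones. Put $\rho_j=2^{-j/2}$.

**Definition 2 (Games).** A *game of complexity $\chi\ge1$* is a finite rooted tree with the following data.

- All leaves have the same depth $h\le\Lambda$. Each depth $j<h$ is labelled min or max.
- There are at most $\exp(\chi^2/\rho_j^2)$ nodes at depth $j$.
- Each node $w$ at depth $j$ carries vectors $\xi_w,\zeta_w$ of norm at most $10\rho_j$.
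- Each leaf $\ell$ carries an offset $\psi_\ell\in\mathbb R$.

Let $x_\ell$ and $y_\ell$ be the sums of $\xi_w$ and $\zeta_w$ along the path to $\ell$. For any $n\times n$ matrix $A$, the value $\mathsf g(A)$ is the min–max value of the tree with leaf payoffs $\langle y_\ell,Ax_\ell\rangle+\psi_\ell$.

**Proposition 1 (Discretization).** For every program $F$ of complexity $\chi$, there is a game of complexity $C\chi$ with $|F-\mathsf g|\le2n^{-3}$ on $\mathrm{SO}(n)$. Its vectors at depth $j$ have norm at most $5\rho_j$.

## III. Linearizing the walk

### A. Scramblers

A short segment of the walk already matches the tail bounds of a Haar rotation up to a power of $\Lambda$.

**Proposition 2 (Scramblers).** There is a random $V\in\mathrm{SO}(n)$, at negligible total variation distance from Kac's walk of length $2\lceil4n\Lambda\rceil$, with the following properties.

a) For all $x,y\in\mathbb R^n$, $\ \mathbb E\exp\langle y,Vx\rangle\le\exp(\Lambda^6\|x\|^2\|y\|^2/n)$.

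b) For a fixed game of complexity $\chi$ and fixed matrices $A,A'$, except with negligible probability,
$$|\mathsf g(AV)-\mathsf g(A'V)|\le\Lambda^5\,\|A-A'\|\,\chi/\sqrt n .$$

We call $V$ a *scrambler*. Part (b) converts an approximation in operator norm into an approximation at the scale of the game.

### B. Windows and blocks

Fix the parameters
$$\tau=\Lambda^{-13},\quad J=\lceil\Lambda^{28}\rceil,\quad L=\lceil\Lambda^{108}\rceil,\quad q=\lfloor n/32\rfloor,\quad \theta=\tau\sqrt{n/(2qL)}.$$

Consider a walk of length $\lfloor n/8\rfloor$, with earlier steps on the right. Call a step *fresh* if its pair is disjoint from all earlier pairs. Given the past, each step is fresh with probability at least $1/2$. Hence there are at least $q$ fresh steps, except with probability $\mathrm e^{-n/C}\le\mathrm e^{-\Lambda}$.

A *window* $U$ is this walk conditioned on having at least $q$ fresh steps. By permutation symmetry, its first $q$ fresh pairs form a uniformly random matching $\mathcal M$ of size $q$.

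Let $\Omega=\sum_{e\in\mathcal M}g_eE_e$, with independent standard normal coefficients. A rotation in a fresh plane commutes with all earlier steps. Right multiplication by $\exp(\theta\Omega)$ therefore only shifts $q$ of the uniform angles, so
$$U\exp(\theta\Omega)\ \text{ has the same law as }\ U.\tag{3}$$

A *block* is a product of $L$ independent rounds,
$$O=U_L\mathrm e^{\theta\Omega_L}V_L\cdots U_1\mathrm e^{\theta\Omega_1}V_1 .$$
Its *skeleton* consists of the scramblers $V_i$, the windows $U_i$, and their matchings $\mathcal M_i$. Define
$$W_i=V_iU_{i-1}V_{i-1}\cdots U_1V_1,\qquad \Gamma=U_LW_L,\qquad S_i=W_i^T\Omega_iW_i,\qquad S=\frac\theta\tau\sum_{i=1}^LS_i .$$
Then $O=\Gamma\,\mathrm e^{\theta S_L}\cdots\mathrm e^{\theta S_1}$, and $S$ is Gaussian given the skeleton.

Let $G=(n-1)^{-1/2}\sum_eg'_eE_e$ be an independent Gaussian matrix, where the sum runs over all pairs. A *dense block* is $\tilde O=\Gamma\mathrm e^{\tau G}$. The linearizations of the two kinds of block are
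$$T=\Gamma(cI+\tau S),\qquad \tilde T=\Gamma(cI+\tau G),\qquad c=1-\tau^2/2 .$$

**Proposition 3 (Linearization).** Consider a product of at most $J$ independent blocks, each of either kind. Except with negligible probability, it is within $\Lambda^{-7}$ in operator norm of the product of their linearizations.

**Proposition 4 (Mixing of dense blocks).** A product of $J$ independent dense blocks can be coupled to a Haar matrix $H\in\mathrm{SO}(n)$ so that their distance is at most $\Lambda^{-7}$, except with negligible probability.

## IV. Replacing the uniform rotation

The central step exchanges $S$, which has only $qL$ Gaussian coefficients, for the dense matrix $G$.

**Proposition 5 (Gaussian replacement).** Consider a game of complexity $\chi$ whose tree and vectors $\xi_w$ are fixed. Its vectors $\zeta_w$ and its offsets may depend on the skeleton of a block. Then
$$\mathsf g(S)\approx_a\mathsf g(G),\qquad a=\Lambda^{-17}\chi/\sqrt n .$$

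Making this exchange in each of the $J$ blocks gives the main result.

**Theorem 1 (Comparison with Haar measure).** Suppose that Assumption 1 holds. Let $Q$ be Kac's walk of length $N\ge n\Lambda^{140}$, and let $H$ be Haar distributed on $\mathrm{SO}(n)$. For every fixed program $F$ of complexity $\chi$ and every $t\in\mathbb R$,
$$\mathbb P\Big[F(Q)>t+\frac{\chi}{\Lambda\sqrt n}\Big]\le\mathbb P[F(H)>t]+\mathrm e^{-\Lambda/2}.$$
The same inequality holds with $Q$ and $H$ exchanged.

With $\Lambda=C_0\log n$, the length is $n\,\mathrm{polylog}(n)$ and the error is $o(\chi/\sqrt n)$. This length is optimal up to the power of the logarithm. After $\frac13n\log n$ steps, some coordinate is still untouched with high probability. The largest entry of $Q$ is then $1$, while that of $H$ is $O(\sqrt{\log n/n})$.

Incoherence is measured in [1] by the cosine of the angle between cones, that is, the largest inner product between their unit vectors. This is a program of type (a), so the next statement is immediate.

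**Corollary 1 (Incoherence).** For nonzero closed convex cones $\mathcal K_1,\mathcal K_2$, Theorem 1 applies to $F(A)=\cos\angle(\mathcal K_1,A\mathcal K_2)$ with $\chi\le\sqrt{\delta(\mathcal K_1)}+\sqrt{\delta(\mathcal K_2)}+1$.

The walk can also serve as a measurement operator, and it retains the leading constants in Gordon's theorem [19].

**Corollary 2 (Sharp embedding).** Let $Q$ be as in Theorem 1. Fix a nonempty set $\mathcal T$ of unit vectors, an $m\times n$ matrix $P$ with orthonormal rows, and $t\ge0$. With probability at least $1-6\mathrm e^{-t^2/2}-2\mathrm e^{-\Lambda/2}$,
$$\sup_{x\in\mathcal T}\Big|\sqrt n\,\|PQx\|-\sqrt m\Big|\le\omega(\mathcal T)+t+2+\frac{C(\sqrt m+\omega(\mathcal T))}{\sqrt\Lambda}.$$

## V. Demixing under fast rotation

**Assumption 2 (Fast rotations).** Fix compact atomic sets $\hat{\mathcal A}_i$ and vectors $\hat x_i$ with $0<\gamma_{\hat{\mathcal A}_i}(\hat x_i)<\infty$. In (1),
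$$x_i^\natural=Q_i\hat x_i,\qquad\mathcal A_i=Q_i\hat{\mathcal A}_i,$$
where the $Q_i$ are independent Kac walks of length $N$. The matrix $M$ is fixed, with smallest singular value $s_m(M)>0$. As in [1], the weights make the values $\gamma_{\lambda_i\mathcal A_i}(x_i^\natural)$ equal.

Let $\mathcal D_i$ be the closure of the descent cone
$$\operatorname{cone}\{d:\gamma_{\hat{\mathcal A}_i}(\hat x_i+d)\le\gamma_{\hat{\mathcal A}_i}(\hat x_i)\}.$$
Put $\mathcal K=\mathcal D_1\times\cdots\times\mathcal D_k$ and $\Delta=\delta(\mathcal K)=\sum_i\delta(\mathcal D_i)$. The matrix $P=(MM^T)^{-1/2}M$ has orthonormal rows.

For an $m\times kn$ matrix $A$, define
$$\sigma(A)=\min_{x\in\mathcal K,\ \|x\|=1}\|Ax\|,\qquad \sigma^*(A)=\min_{\|z\|=1}\ \max_{x\in\mathcal K,\ \|x\|\le1}\langle z,Ax\rangle .$$
For $A=P[Q_1\ \cdots\ Q_k]$, a positive $\sigma$ certifies stable recovery and a positive $\sigma^*$ certifies failure. Because Theorem 1 has a nonzero error, we need a margin for these quantities in the Haar model. A crude one suffices.

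**Proposition 6 (Margin under uniform rotation).** Let $A=P[H_1\ \cdots\ H_k]$, with $H_i$ independent and Haar distributed on $\mathrm O(n)$. For $1\le t\le\sqrt n$, put
$$\mu=\frac{|\sqrt m-\sqrt\Delta|-6t}{3\sqrt n}.$$
With probability at least $1-9km\,\mathrm e^{-t^2/2}$, we have $\sigma(A)\ge\mu$ if $m>\Delta$, and $\sigma^*(A)\ge\mu$ if $m<\Delta$.

**Theorem 2 (Phase transition under fast rotation).** There are absolute constants $C_1,C_2$ with the following property. Suppose that Assumption 2 holds, that $0<\varepsilon<1$, and that
$$m\ge C_1\varepsilon^{-2}(k+\log n),\qquad N\ge n\,\big[C_2(k/\varepsilon+\log n)\big]^{140}.$$
The following hold with probability at least $1-1/n$, simultaneously for all $\|\eta\|\le\alpha$.

a) If $m\ge(1+\varepsilon)\Delta$, every output of (P1)–(P2) satisfies
$$\Big(\sum_{i=1}^k\|x_i^*-x_i^\natural\|^2\Big)^{1/2}\le\frac{\sqrt n}{s_m(M)}\cdot\frac{50\,\alpha}{\sqrt m-\sqrt\Delta}.\tag{4}$$

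b) If $m\le(1-\varepsilon)\Delta$, then $(x_i^\natural)_{i=1}^k$ is not an output of (P1)–(P2), even when $\alpha=0$.

### A. Comparison of guarantees

The threshold in Theorem 2 is the one found by McCoy and Tropp [2] for dense rotations, and (4) makes the stability constant explicit. The bound of Fan et al. [1] uses dense rotations and a Gaussian $M$. It needs $m$ of order $(\sum_i\sqrt{\delta(\mathcal D_i)})^2$, which can be as large as $k\Delta$.

Here $M$ may simply select $m$ coordinates and multiply them by $\sqrt n$. The first factor in (4) is then $1$. For fixed $k$ and $\varepsilon$, the whole measurement map and its adjoint take $n\,\mathrm{polylog}(n)$ time and storage.

## VI. Looking ahead

The exponent $140$ has not been optimized, and it gives no savings at practical sizes. It is natural to ask whether $O(n\log n)$ steps suffice at fixed relative accuracy. The polynomial dependence on $k$ comes from replacing the rotations one at a time and may be avoidable. Our proof also relies on continuous angles through (3), so it does not cover products of Hadamard and random sign matrices.

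## Appendix: Proofs

Put $p=\lceil\Lambda\rceil$ and $\|X\|_{(p)}=(\mathbb E\|X\|^p)^{1/p}$. Since $p\ge\log n$, the Schatten norm satisfies $\|X\|\le\|X\|_{S_p}\le\mathrm e\|X\|$.

For a game, put $d_j=\chi^2/\rho_j^2+\Lambda$. Two nodes on a common path, at depths $j$ and $j'$, are determined by the deeper one. There are thus at most $\exp(d_{j\vee j'}-\Lambda)$ such pairs. Since $\rho_j\sqrt{d_j}\le2\chi\sqrt\Lambda$,
$$\sum_{j\le h}\rho_j\sqrt{d_j}+\sum_{j,j'\le h}\rho_j\rho_{j'}\sqrt{d_{j\vee j'}}\le C\Lambda^{3/2}\chi.\tag{5}$$

### A. Lemmas

We use the inequalities of Dudley and Hanson–Wright in their standard forms [28], together with the following known facts.

**Lemma 1 (Known tools).**

a) (Sudakov; see [28].) A bounded set $\mathcal T$ contains an $s$-net of log-cardinality at most $C\omega(\mathcal T)^2/s^2$.

b) (Uniform smoothness; see [24].) If random matrices satisfy $\mathbb E[Y\mid X]=0$, then
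$$(\mathbb E\|X+Y\|_{S_p}^p)^{2/p}\le(\mathbb E\|X\|_{S_p}^p)^{2/p}+(p-1)(\mathbb E\|Y\|_{S_p}^p)^{2/p}.$$
Consequently, $n\times n$ martingale differences satisfy $\|\sum_iY_i\|_{(p)}\le\mathrm e\,(p\sum_i\|Y_i\|_{(p)}^2)^{1/2}$.

c) (Maurey [29].) Suppose that a function $f$ of a uniform permutation of $n$ points changes by at most $s$ under any transposition. Then $\mathbb E\,\mathrm e^{t(f-\mathbb Ef)}\le\mathrm e^{Cns^2t^2}$ for all $t$.

d) ([13, Lemmas 2.3 and 3.3].) Let $B$ be Kac's walk of length $\lceil4n\Lambda\rceil$. Let $D$ be an independent uniform diagonal sign matrix of determinant one. The total variation distance between $B$ and $BD$ is at most $\mathrm e^{-\Lambda}$. Also, $\max_{a,b}|B_{ab}|\le2\sqrt{\Lambda/n}$ with probability at least $1-\mathrm e^{-\Lambda}$.

Write $\operatorname{val}(z)$ for the value of a game tree with leaf payoffs $z_\ell$. This function is $1$-Lipschitz in the maximum norm.

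**Lemma 2 (Gaussian comparison on a tree).** Let $X,Y$ be centered Gaussian vectors indexed by the leaves of a game, and let $\Sigma=\operatorname{Cov}X-\operatorname{Cov}Y$. Suppose that $|\Sigma_{\ell\ell}|\le\nu^2$ for all $\ell$. Suppose also that, whenever the last common ancestor of $\ell\ne\ell'$ has depth $j$,
$$|\Sigma_{\ell\ell}-\Sigma_{\ell'\ell'}|\le\nu^2\rho_j,\qquad|\Sigma_{\ell\ell}+\Sigma_{\ell'\ell'}-2\Sigma_{\ell\ell'}|\le\nu^2\rho_j^2 .$$
Then $\operatorname{val}(X+\psi)\approx_a\operatorname{val}(Y+\psi)$ for all offsets $\psi$, with $a=C\nu\Lambda^{3/2}\chi$.

*Proof.* We add independent noise until an exact comparison applies.

First add $(2\nu^2-\Sigma_{\ell\ell})^{1/2}g$ to $X_\ell$ and $\sqrt2\,\nu g$ to $Y_\ell$, where $g$ is a single standard normal. The variances now agree. The squared increments of $X$ have grown by at most $\nu^2\rho_j^2/4$, and those of $Y$ are unchanged. The off-diagonal covariances therefore differ by at most $\nu^2\rho_j^2$.

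Next put $c_j=\nu^2\rho_j^2$ at min depths, $c_j=-\nu^2\rho_j^2$ at max depths, and $c_{-1}=c_h=0$. For each node $w$ at depth $j$, draw an independent standard normal $g_w$. Add $|c_j-c_{j-1}|^{1/2}g_w$ to all leaves below $w$, in $X$ if $c_j>c_{j-1}$ and in $Y$ otherwise.

This adds $c_j$ to the covariance difference of two leaves whose last common ancestor has depth $j$, and adds $c_h=0$ on the diagonal. Call the resulting vectors $X',Y'$. Their covariance difference $\Sigma'$ vanishes on the diagonal. It is nonnegative when the last common ancestor is a min node, and nonpositive when it is a max node.

Let $\varphi:\mathbb R\to[0,1]$ be a smooth nondecreasing step function. Assign $\varphi(z_\ell+\psi_\ell-t)$ to leaf $\ell$. Combine the values $f_w$ of children by $\prod f_w$ at a min node, and by $1-\prod(1-f_w)$ at a max node. Let $f(z)$ be the result at the root.

The root value is affine and nondecreasing in the value of each node. Hence, for $\ell\neq\ell'$, the derivative $\partial_\ell\partial_{\ell'}f$ is nonnegative if their last common ancestor is a min node, and nonpositive otherwise. Gaussian interpolation between independent copies gives
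$$\mathbb Ef(X')-\mathbb Ef(Y')=\frac12\int_0^1\sum_{\ell,\ell'}\Sigma'_{\ell\ell'}\,\mathbb E\,\partial_\ell\partial_{\ell'}f\big(\sqrt sX'+\sqrt{1-s}\,Y'\big)\,ds\ge0 .$$
Letting $\varphi$ tend to the indicator of $(0,\infty)$ yields
$$\mathbb P[\operatorname{val}(X'+\psi)>t]\ge\mathbb P[\operatorname{val}(Y'+\psi)>t].$$

Except with negligible probability, $|g|\le\sqrt{2\Lambda}$ and $|g_w|\le\sqrt{2d_j}$ at every node of depth $j$. Since $|c_j-c_{j-1}|\le3\nu^2\rho_j^2$, inequality (5) bounds the noise at every leaf by $C\nu\Lambda^{3/2}\chi$. This proves one direction. The hypotheses are symmetric, so the other follows. ∎

### B. Proof for Proposition 1

Consider type (b), and let $I=\lceil3\log_2n\rceil$. For $1\le i\le I$, choose $2^{-i}$-nets of $\mathcal X$ and $\mathcal Y$ by Lemma 1(a). Let $\pi_i,\pi_i'$ be nearest-point maps onto these nets, and put $\pi_0=\pi_0'=0$.

The minimizer first chooses $a$. Then, for $i=1,\dots,I$, the minimizer announces $\pi_i(x_a(u))$ and the maximizer announces $\pi_i'(y_a(v))$. Each player's announcements must be consistent with some $u$, respectively some $v$.

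The node reached by an announcement carries $\xi=\pi_i-\pi_{i-1}$ or $\zeta=\pi_i'-\pi_{i-1}'$, evaluated at the corresponding point. All other node vectors are zero. These nodes have depth $j\in\{2i,2i+1\}$, so their vectors have norm at most $3\cdot2^{-i}\le5\rho_j$. The number of nodes at that depth is at most $\exp(C4^i\chi^2)$. The height is $2I+1\le\Lambda$.

Each node below the root specifies a product set $\mathcal U\times\mathcal V\subseteq\mathcal U_a\times\mathcal V_a$. Let $f(u,v)$ be the full objective, and temporarily give each leaf the payoff $\inf_{\mathcal U}\sup_{\mathcal V}f$. By backward induction, the value at every such node lies between $\sup_{\mathcal V}\inf_{\mathcal U}f$ and $\inf_{\mathcal U}\sup_{\mathcal V}f$. At depth one these bounds agree, so the root has value $F(A)$.

Now set $\psi_\ell=\inf_{\mathcal U}\sup_{\mathcal V}\psi_a$. On the product set of a leaf, the bilinear term is within $2\cdot2^{-I}$ of $\langle y_\ell,Ax_\ell\rangle$. Hence $|F-\mathsf g|\le2n^{-3}$. For type (a), use the same tree with every minimum replaced by a maximum. ∎

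### C. Proof for Proposition 2

The law of Kac's walk is invariant under transposition. By Lemma 1(d), the walk of length $2\lceil4n\Lambda\rceil$ is therefore at negligible distance from
$$D_1BD_2,\qquad B=B_1D_0B_2,$$
where all five factors are independent copies of those in the lemma. Signs with product one have density at most $2$ with respect to independent signs. We may thus use independent signs in tail and absolute-moment bounds, at the cost of a constant factor.

**First step: bound the submatrices of $B$.** We claim that, except with negligible probability,
$$|\langle y,Bx\rangle|\le\beta_s\|x\|\|y\|\ \text{ for all $s$-sparse }x,y\text{ and all }s\le n,\qquad\beta_s=C\Lambda^{5/2}\sqrt{s/n}.\tag{6}$$

Fix $B_1,B_2$ with entries at most $\mu_0=2\sqrt{\Lambda/n}$ in magnitude. On $s$-sparse vectors in the unit ball, $\langle y,Bx\rangle$ is a Rademacher process in the signs of $D_0$. Its increments are subgaussian for the metric
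$$\|B_2(x-x')\|_\infty+\|B_1^T(y-y')\|_\infty .$$
The diameter is at most $4\mu_0\sqrt s$. For $0<u\le1$, the log-covering number at radius $u\mu_0\sqrt s$ is at most
$$C\min\{u^{-2}\log^2n,\ s\log(3n/u)\}.$$

The second bound is the volume estimate on each support. For the first, write $x$ as the mean of a random element of $\{0,\pm\sqrt s\,\mathbf e_a\}$. By Hoeffding's inequality, some average of $Cu^{-2}\log n$ copies has the required accuracy, and we count the possible averages. The same applies to $y$.

Split Dudley's integral at $u=1/n$. The supremum is then at most $C\mu_0\sqrt s\,(\log^2n+\sqrt\Lambda)$, except with probability $C\mathrm e^{-2\Lambda}$. A union bound over $s$ proves (6).

Define $V=D_1BD_2$, with $B$ conditioned on (6).

**Second step: prove (a).** Fix $B$, unit vectors $x,y$, and an integer $s\le n$. Sort the coordinates of $x$ by decreasing magnitude, and split them into groups $x_{(0)},x_{(1)},\dots$ of size $s$. Put $\bar x=x-x_{(0)}$, and treat $y$ in the same way.

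Since $\|x_{(a)}\|_\infty\le\|x_{(a-1)}\|/\sqrt s$, the entrywise products satisfy
$$\sum_{a\ge1}\|x_{(a)}\circ u\|\le\|u\|/\sqrt s\qquad\text{for all }u.\tag{7}$$
We bound the $L^s$ norms of the four parts of $\langle y,Vx\rangle$.

- The part with $x_{(0)}$ and $y_{(0)}$ is at most $\beta_s$.
- Given $D_1$, the part with $\bar x$ and $y_{(0)}$ is a Rademacher sum. By (6) and (7), its coefficient vector has norm at most $\beta_s/\sqrt s$. Its $L^s$ norm is at most $C\beta_s$. The other mixed part is symmetric.
- The last part is a bilinear form in the signs, with matrix $Z=\operatorname{diag}(\bar y)B\operatorname{diag}(\bar x)$. We have $\|Z\|\le\beta_s/s$ and $\|Z\|_F\le\beta_1=\beta_s/\sqrt s$. Hanson–Wright bounds its $L^s$ norm by $C(\sqrt s\|Z\|_F+s\|Z\|)\le C\beta_s$.

Thus $\|\langle y,Vx\rangle\|_{L^s}\le C\Lambda^{5/2}\sqrt{s/n}$. This bound is trivial for $s>n$. The variable is centered because $\mathbb ED_1=0$, so (a) follows.

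**Third step: prove (b).** By (a) and a union bound, except with negligible probability,
$$|\langle\zeta_{w'},(A-A')V\xi_w\rangle|\le C\Lambda^3\|A-A'\|\,\rho_j\rho_{j'}\sqrt{d_{j\vee j'}/n}$$
for all nodes $w,w'$ on a common path, at depths $j,j'$. Sum along the path and apply (5). ∎

### D. Proof for Proposition 3

**First step: one block.** Let $R_i=\mathrm e^{\theta S_i}\cdots\mathrm e^{\theta S_1}$ and $R=R_L$. The norm $\|S_i\|$ is the maximum of $q$ absolute values of standard normals. It is independent of $R_{i-1}$, and its $L^{2p}$ norm is at most $C\sqrt p$.

Write $\mathrm e^{\theta S_i}=I+\theta S_i+Z_i$, where $\|Z_i\|\le\theta^2\|S_i\|^2/2$. Then
$$R_i-I=\sum_{i'\le i}\theta S_{i'}R_{i'-1}+\sum_{i'\le i}Z_{i'}R_{i'-1},$$
$$R-I-\tau S=\sum_i\theta S_i(R_{i-1}-I)+\sum_iZ_iR_{i-1}.$$
Given the skeleton, the first sum in each line is a martingale. Since $L\theta^2\le C\tau^2$, Lemma 1(b) gives, in turn,
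$$\|R_i-I\|_{(p)}\le C\tau p,\qquad\|R-I-\tau S\|_{(p)}\le C\tau^2p^2 .$$

The matrix $\Omega_i$ is independent of $(W_i,R_{i-1})$, and its matching is uniform. Hence
$$\mathbb ER=\Big[1-\frac{2q}n\big(1-\mathrm e^{-\theta^2/2}\big)\Big]^LI=(c+O(\tau^4))I .$$

Let $D=R-cI-\tau S$ and $\Xi=O^TT-I=-R^TD$. Because $\mathbb E\Xi=-\mathbb ED-\mathbb E(R-I)^TD$,
$$\|\Xi\|_{(p)}\le C\tau^2p^2,\qquad\|\mathbb E\Xi\|\le C\tau^3p^3.\tag{8}$$
For a dense block, take $R=\mathrm e^{\tau G}$. Taylor's formula gives (8) again, since $\mathbb EG=\mathbb EG^3=0$, $\mathbb EG^2=-I$, and $\|G\|_{(4p)}\le C\sqrt p$.

**Second step: the product.** Let $\bar O_j=O_j\cdots O_1$ and $Y_j=\bar O_j^TT_j\cdots T_1$. Then
$$Y_j-Y_{j-1}=\bar O_{j-1}^T\,\Xi_j\,\bar O_{j-1}Y_{j-1},$$
and $\Xi_j$ is independent of the earlier blocks. Split $\Xi_j$ into its mean and a centered part. Lemma 1(b) and (8) give
$$\max_j\|Y_j-I\|_{(p)}\le C\big(J\tau^3p^3+\sqrt{pJ}\,\tau^2p^2\big)\max_j\|Y_j\|_{(p)}\le C\Lambda^{-8}\max_j\|Y_j\|_{(p)} .$$
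The left side is therefore at most $C\Lambda^{-8}$. Markov's inequality for the $p$th moment finishes the proof. ∎

### E. Proof for Proposition 4

The law of $G$ is invariant under conjugation. Conditionally on the matrices $\Gamma_j$, we may move them all to the left. It suffices to couple a product of $J$ independent copies of $\mathrm e^{\tau G}$ to Haar measure.

For a smooth function $f$ on $\mathrm{SO}(n)$, put $\mathcal Pf(A)=\mathbb Ef(\mathrm e^{\tau G}A)$. Let $\operatorname{Lip}f$ be the supremum of $|\frac d{dt}f(\mathrm e^{tZ}A)|$ at $t=0$, over all $A$ and all antisymmetric $Z$ with $\|Z\|_{S_p}=1$. Conjugation invariance gives
$$\mathcal Pf(\mathrm e^{tZ}A)=\mathbb Ef(\mathrm e^{tZ/2}\mathrm e^{\tau G}\mathrm e^{tZ/2}A).$$
At $t=0$, the argument on the right moves in the direction $\frac12(Z+\mathrm e^{\tau G}Z\mathrm e^{-\tau G})$. This matrix is orthogonally conjugate to
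$$Z'=\tfrac12\big(\mathrm e^{\tau G/2}Z\mathrm e^{-\tau G/2}+\mathrm e^{-\tau G/2}Z\mathrm e^{\tau G/2}\big)=Z+\tfrac{\tau^2}8[G,[G,Z]]+Z'',$$
where $\|Z''\|_{S_p}\le C\tau^4\|G\|^4$.

A direct calculation gives $\mathbb EGZG=-Z/(n-1)$, and hence $\mathbb E[G,[G,Z]]=-2\frac{n-2}{n-1}Z$. By Lemma 1(b),
$$\mathbb E\|Z'\|_{S_p}\le\big[(1-\tau^2/5)^2+C\tau^4p^3\big]^{1/2}+C\tau^4p^2\le1-\tau^2/6 .$$
Since $J\tau^2\ge\Lambda^2$, we obtain $\operatorname{Lip}\mathcal P^Jf\le\mathrm e^{-\Lambda^2/6}\operatorname{Lip}f$.

Haar measure is invariant under $\mathcal P$, and every rotation equals $\mathrm e^Z$ for some antisymmetric $Z$ with $\|Z\|_{S_p}\le\mathrm e\pi$. Thus
$$|\mathcal P^Jf(I)-\mathbb Ef(H)|\le9\,\mathrm e^{-\Lambda^2/6}$$
for every smooth $f$ that is $1$-Lipschitz in operator norm. Smoothing by convolution extends this to all $1$-Lipschitz $f$. Kantorovich duality gives a coupling with expected distance at most $9\mathrm e^{-\Lambda^2/6}$, and Markov's inequality applies. ∎

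### F. Proof for Proposition 5

Let $K=\Lambda^4$. For $x\in\mathbb R^n$, write $W_ix=x_i^\flat+x_i^\sharp$, where $x_i^\flat$ is obtained by clipping each coordinate at magnitude $K\|x\|/\sqrt n$. Both parts are positively homogeneous in $x$, and both are $1$-Lipschitz on the unit sphere.

**First step: the clipped mass is small.** We claim that, for a fixed unit vector $x$ and $d\ge1$,
$$\mathbb P\Big[\sum_{i=1}^L\|x_i^\sharp\|^2>2K^2d/n\Big]\le\mathrm e^{-d\Lambda}.\tag{9}$$

Let $s=\lceil d\rceil$. The claim is trivial if $s\ge Ln$. Otherwise, consider the stacked vector $v=(W_1x,\dots,W_Lx)$. Applying Proposition 2(a) conditionally in each round gives $\mathbb E\mathrm e^{\langle z,v\rangle}\le\exp(\Lambda^6\|z\|^2/n)$.

Take a $\frac12$-net of the unit vectors on each support of size $s$. These nets have at most $(5Ln)^s\le\mathrm e^{s\Lambda}$ points in total. Except with probability $\mathrm e^{-s\Lambda}$, the $s$ largest coordinates of $v$ therefore have norm at most
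$$\sqrt{32\Lambda^7s/n}\le K\sqrt{s/n}.$$
All remaining coordinates are then at most $K/\sqrt n$ in magnitude and are not clipped. This proves (9).

Let $\mathcal N$ be a $1/(nL)$-net of the sphere, with $|\mathcal N|\le(3nL)^n\le\mathrm e^{n\Lambda/8}$. Apply (9) with $d=n$ on $\mathcal N$, and with $d=d_j$ at each node of depth $j$. Except with negligible probability,
$$\sum_i\|x_i^\sharp\|^2\le4K^2\|x\|^2\quad\text{for all }x\in\mathbb R^n,\tag{10}$$
$$\sum_i\|(\xi_w)_i^\sharp\|^2\le\frac{2K^2d_j}n\|\xi_w\|^2\quad\text{for all nodes $w$ at each depth }j.\tag{11}$$

**Second step: the clipped process has nearly the correct covariance.** Write $(y\wedge x)_e=\langle y,E_ex\rangle$. Then
$$\langle y\wedge x,y'\wedge x'\rangle=\langle y,y'\rangle\langle x,x'\rangle-\langle y,x'\rangle\langle x,y'\rangle .$$
This expression is rotation invariant, and $\|y\wedge x\|\le\|y\|\|x\|$. It is also the covariance of the process $\sqrt{n-1}\,\langle y,Gx\rangle$.

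Put $\kappa^2=\binom n2/(qL)\le Cn/L$. We have
$$\sqrt{n-1}\,\langle y,Sx\rangle=\kappa\sum_i\sum_{e\in\mathcal M_i}g_{i,e}\,(W_iy\wedge W_ix)_e .$$
Define $X^\flat(x,y)$ by the same sum, with $y_i^\flat\wedge x_i^\flat$ in place of $W_iy\wedge W_ix$. Given the skeleton, the covariance of $X^\flat(x,y)$ and $X^\flat(x',y')$ is $L^{-1}\sum_iZ_i$, where
$$Z_i=\frac1q\binom n2\sum_{e\in\mathcal M_i}(y_i^\flat\wedge x_i^\flat)_e\,(y_i'^\flat\wedge x_i'^\flat)_e .$$

Fix four vectors in $\mathcal N$. Given $V_i$ and the earlier rounds, the matching $\mathcal M_i$ is uniform. The conditional mean of $Z_i$ is thus $\langle y_i^\flat\wedge x_i^\flat,\,y_i'^\flat\wedge x_i'^\flat\rangle$. On the event (10), the average of these means is within $8K/\sqrt L$ of $\langle y\wedge x,y'\wedge x'\rangle$.

Generate $\mathcal M_i$ by pairing the first $2q$ entries of a uniform permutation. A transposition alters at most two pairs, so it changes $Z_i$ by at most $CK^4/n$. Apply Lemma 1(c) conditionally in each round. Except with probability $\mathrm e^{-n\Lambda}$, the average of the $Z_i$ is within $CK^4\sqrt{\Lambda/L}$ of the average of their conditional means.

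Now take a union bound over $\mathcal N^4$. Each $Z_i$ is $Cn$-Lipschitz in each unit vector, so passing from the net to the sphere costs $C/L$. Except with negligible probability, the skeleton satisfies
$$\big|\operatorname{Cov}\big(X^\flat(x,y),X^\flat(x',y')\big)-\langle y\wedge x,y'\wedge x'\rangle\big|\le C\Lambda^{-75/2}\|x\|\|y\|\|x'\|\|y'\|\tag{12}$$
for all $x,y,x',y'$.

Fix a skeleton satisfying (10)–(12). The game is now deterministic.

**Third step: clipping barely changes the payoffs.** Take nodes $w,w'$ on a common path, at depths $j,j'$, and put $d=d_{j\vee j'}$. Let $x,y$ be the normalizations of $\xi_w,\zeta_{w'}$. Zero vectors contribute nothing and are ignored.

The difference $\sqrt{n-1}\langle y,Sx\rangle-X^\flat(x,y)$ has three parts. The part with $y_i^\flat\wedge x_i^\sharp$ is Gaussian. Since each $\mathcal M_i$ is a matching, (10) bounds its variance by
$$\kappa^2\,\frac{2K^2}n\sum_i\|x_i^\sharp\|^2\le CK^4/L .$$
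The part with $y_i^\sharp\wedge x_i^\flat$ obeys the same bound. Except with negligible probability, both parts are at most $CK^2\sqrt{d/L}$ in magnitude, for all such pairs of nodes.

Also, $\max|g_{i,e}|\le2\sqrt\Lambda$ except with negligible probability. Use Cauchy–Schwarz, with (11) for $x$ and (10) for $y$. The part with $y_i^\sharp\wedge x_i^\sharp$ has magnitude at most
$$2\kappa\sqrt\Lambda\sum_i\|x_i^\sharp\|\|y_i^\sharp\|\le CK^2\sqrt{\Lambda d/L}.$$

Define $X_\ell=\sum_{w,w'}X^\flat(\xi_w,\zeta_{w'})$, where $w,w'$ range over the path to $\ell$. By (5),
$$\max_\ell\big|\sqrt{n-1}\,\langle y_\ell,Sx_\ell\rangle-X_\ell\big|\le C\Lambda^{-44}\chi .\tag{13}$$

**Fourth step: compare the games.** Let $Y_\ell=\sqrt{n-1}\,\langle y_\ell,Gx_\ell\rangle$. It expands over the same pairs $(w,w')$ as $X_\ell$.

The weights $\|\xi_w\|\|\zeta_{w'}\|$ of these pairs sum to at most $C$. If $\ell$ and $\ell'$ have last common ancestor at depth $j$, the pairs that they do not share have total weight at most $C\rho_j$. The three quantities in Lemma 2 are the errors in
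$$\operatorname{Var}X_\ell,\qquad\operatorname{Cov}(X_\ell-X_{\ell'},X_\ell+X_{\ell'}),\qquad\operatorname{Var}(X_\ell-X_{\ell'}).$$
By (12), the hypotheses of that lemma hold with $\nu=C\Lambda^{-75/4}$.

Apply Lemma 2 with offsets $\sqrt{n-1}\,\psi_\ell$. Its error is $C\Lambda^{-69/4}\chi$. Adding (13) and dividing by $\sqrt{n-1}$ gives an error of at most $\Lambda^{-17}\chi/\sqrt n$. ∎

### G. Proof for Theorem 1

One scrambler followed by $J$ blocks uses at most $Cn\Lambda^{137}\le N$ steps. Place any surplus steps on the right and condition on them. They only rotate $\mathcal X$, which preserves $\chi$, and they do not change Haar measure. We may therefore assume that there are none.

By Proposition 2 and (3), $Q$ is at negligible total variation distance from $O_J\cdots O_1V$, with independent factors. Let $\mathsf g$ be the game from Proposition 1, and put $a=C\Lambda^{-2}\chi/\sqrt n$. Propositions 1, 2(b), and 3 give
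$$F(Q)\approx_a\mathsf g(T_J\cdots T_1V).$$

Now replace the $T_j$ by $\tilde T_j$ one at a time. At stage $j$, condition on $V$ and on all other blocks. The product has the form $A_1T_jA_2$. By Proposition 3, $\|A_1\|,\|A_2\|\le2$ except with negligible probability. The payoff at leaf $\ell$ is
$$\tau\big\langle\Gamma_j^TA_1^Ty_\ell,\ S\,A_2x_\ell\big\rangle+\big[\psi_\ell+c\langle y_\ell,A_1\Gamma_jA_2x_\ell\rangle\big],$$
where $S$ belongs to block $j$.

After division by $\tau$, these are the payoffs of a game with node vectors $A_2\xi_w$ and $\Gamma_j^TA_1^T\zeta_w$, which have norm at most $10\rho_i$ at depth $i$. The first vectors are fixed. The second vectors and the offsets depend only on the skeleton of block $j$.

By Proposition 5, one replacement costs $C\tau\Lambda^{-17}\chi/\sqrt n$. Since $J\tau\le2\Lambda^{15}$,
$$\mathsf g(T_J\cdots T_1V)\approx_a\mathsf g(\tilde T_J\cdots\tilde T_1V).$$

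By Propositions 3 and 4, the product $\tilde T_J\cdots\tilde T_1$ is within $2\Lambda^{-7}$ of a Haar matrix $H$, except with negligible probability. This pair can be taken independent of $V$. Propositions 2(b) and 1 then give
$$\mathsf g(\tilde T_J\cdots\tilde T_1V)\approx_aF(HV),$$
and $HV$ is Haar distributed.

For $C_0$ large, the total error is at most $\chi/(\Lambda\sqrt n)$. The total exceptional probability is at most $\Lambda^C\mathrm e^{-\Lambda}\le\mathrm e^{-\Lambda/2}$. ∎

### H. Proof for Corollary 2

Write $\omega=\omega(\mathcal T)$, and let $B$ be an $m\times n$ standard Gaussian matrix. Gordon's theorem [19] states that each of the bounds
$$\inf_{\mathcal T}\|Bx\|\ge\sqrt m-1-\omega-t,\qquad\sup_{\mathcal T}\|Bx\|\le\sqrt m+\omega+t\tag{14}$$
fails with probability at most $\mathrm e^{-t^2/2}$.

We first pass to orthonormal rows; compare [27]. Write $B=(BB^T)^{1/2}PH$, where $H$ is Haar on $\mathrm O(n)$ and independent of $BB^T$. Given $H$ and $x$, the norm $\|Bx\|$ has the law of $\|g\|\,\|PHx\|$, with $g$ standard normal in $\mathbb R^n$. We have $\mathbb P[\|g\|^2\le n]\ge\frac12$ and $\mathbb P[\|g\|^2\ge n]\ge\frac14$.

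Condition on $H$ and choose a violating $x$. It follows that $\sqrt n\,PH$ violates the two bounds in (14) with probabilities at most $2\mathrm e^{-t^2/2}$ and $4\mathrm e^{-t^2/2}$. The process $\|PHx\|$ has the same law under $\mathrm{SO}(n)$.

The upper bound concerns a program of type (a), so Theorem 1 transfers it to $Q$.

For the lower bound, put $s=\Lambda^{-1/2}$ and take an $s$-net $\{u_a\}$ of $\mathcal T$ from Lemma 1(a). Let $\mathcal U_a$ be the closed convex hull of the points of $\mathcal T$ within distance $s$ of $u_a$. Then
$$F(A)=\min_a\min_{x\in\mathcal U_a}\max_{z\in\mathbb B^m}\langle P^Tz,Ax\rangle$$
is a program of complexity at most $C(\sqrt m+\omega/s)$, and $F(A)\le\inf_{\mathcal T}\|PAx\|$.

Points of $\mathcal U_a$ have norm at least $1-s^2/2$. Their normalizations, over all $a$, form a set of width at most $(\omega+1)/(1-s^2/2)$. The Haar bound for that set gives
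$$\sqrt n\,F(H)\ge(1-s^2/2)\sqrt m-\omega-t-2 .$$
Theorem 1 completes the proof. ∎

### I. Proof for Proposition 6

Assume that $\mu>0$. Put $\lambda=\frac43t^2+2t\sqrt\Delta$, so that $|m-\Delta|\ge\lambda$. Let $s(A)$ denote $\sigma(A)$ if $m>\Delta$, and $\sigma^*(A)$ otherwise.

We use three results of McCoy and Tropp.

- If $m\ge\Delta+\lambda$, then $\ker A\cap\mathcal K=\{0\}$ with probability at least $1-\mathrm e^{-t^2}$. This is [2, Theorem A] for the functions $\operatorname{dist}(\cdot,\mathcal D_i)$ at the origin.
- If $m\le\Delta-\lambda$, then $\operatorname{range}(P^T)\cap\bigcap_iH_i\mathcal D_i^\circ=\{0\}$ with probability at least $1-\mathrm e^{-t^2}$ [2, Theorem 3.5].
- For polyhedral $\mathcal K$, let $v(\mathcal F)$ be the probability that $\Pi_{\mathcal K}g$ lies in the relative interior of the face $\mathcal F$. The faces with $|\dim\mathcal F-\Delta|\ge\lambda$ have total weight at most $2\mathrm e^{-t^2}$ [25].

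The first two results give $\mathbb P[s(A)=0]\le\mathrm e^{-t^2}$. It remains to bound $\mathbb P[0<s(A)<\mu]$. The quantities $\Delta,\sigma,\sigma^*$ are continuous under Hausdorff approximation of the sets $\mathcal D_i\cap\mathbb B^n$. By Fatou's lemma, we may assume that each $\mathcal D_i$ is polyhedral.

**First step: write the optimality conditions.** For a face $\mathcal F=\prod_i\mathcal F_i$, let $\mathcal L=\prod_i\mathcal L_i$ be its span, and let $\mathcal N=\mathcal K^\circ\cap\mathcal L^\perp$ be its normal cone. We claim that, if $s=s(A)>0$, some face and some unit vector $z$ satisfy
$$A\Pi_{\mathcal L}A^Tz=s^2z,\qquad\Pi_{\mathcal L}A^Tz\in\mathcal F,\qquad\Pi_{\mathcal L^\perp}A^Tz\in\mp\mathcal N.\tag{15}$$
The minus sign is for $\sigma$ and the plus sign for $\sigma^*$.

For $\sigma$, take a minimizer $x$ and the face whose relative interior contains it. The point $x$ minimizes $\|Ax\|^2-s^2\|x\|^2$ over $\mathcal K$. Hence $s^2x-A^TAx\in\mathcal N$, and $z=Ax/s$ satisfies (15).

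For $\sigma^*$, take a unit minimizer $z$ of the differentiable function $\|\Pi_{\mathcal K}A^Tz\|^2$. Stationarity gives $A\Pi_{\mathcal K}A^Tz=s^2z$. Choose the face whose relative interior contains $\Pi_{\mathcal K}A^Tz$.

**Second step: count faces.** Temporarily add to $A$ a small multiple of an independent standard Gaussian matrix. Its law then has a density and remains right-invariant under $\mathrm O(n)^k$.

Fix a face. Almost surely, the positive eigenvalues of $A\Pi_{\mathcal L}A^T$ are simple. For each corresponding eigenvector $z$, the vector $A^Tz$ almost surely has a nonzero component in every nonzero subspace $\mathcal L_i$ and $\mathcal L_i^\perp$. Both facts hold for Gaussian matrices, and hence for any law with a density.

Right-multiply $A$ by a uniform element of $\prod_i\mathrm O(\mathcal L_i)\times\mathrm O(\mathcal L_i^\perp)$. This fixes $A\Pi_{\mathcal L}A^T$ and gives those components independent uniform directions. For each of the at most $2m$ unit eigenvectors, the two inclusions in (15) therefore have probability
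$$\mathbb P[\Pi_{\mathcal L}g\in\mathcal F]\ \mathbb P[\Pi_{\mathcal L^\perp}g\in\mathcal N]=v(\mathcal F).$$
This is the usual product of internal and external angles [26].

Sum over faces and let the Gaussian perturbation vanish. We obtain
$$\mathbb P[0<s(A)<\mu]\le2m\sum_{\mathcal F\ne\{0\}}v(\mathcal F)\ \mathbb P\big[s_{\min}(A|_{\mathcal L})\le\mu\big],\tag{16}$$
where $s_{\min}$ is the singular value of index $\min(m,\dim\mathcal L)$.

**Third step: bound the singular values.** Represent $H_i|_{\mathcal L_i}$ as $B_i(B_i^TB_i)^{-1/2}$, where $B_i$ is an $n\times\dim\mathcal L_i$ standard Gaussian matrix. Then $P[B_1\ \cdots\ B_k]$ is also standard Gaussian. The Gaussian singular value bounds [30] give
$$s_{\min}(A|_{\mathcal L})\ge\frac{s_{\min}(P[B_1\ \cdots\ B_k])}{\max_i\|B_i\|}\ge\frac{|\sqrt m-\sqrt{\dim\mathcal L}|-t}{3\sqrt n},$$
except with probability $(k+1)\mathrm e^{-t^2/2}$.

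If $|\dim\mathcal L-\Delta|<\lambda$, then $|\sqrt{\dim\mathcal L}-\sqrt\Delta|\le4t$, and this lower bound exceeds $\mu$. By (16), the total failure probability is at most
$$\mathrm e^{-t^2}+2m\big(2\mathrm e^{-t^2}+(k+1)\mathrm e^{-t^2/2}\big)\le9km\,\mathrm e^{-t^2/2}.\qquad∎$$

### J. Proof for Theorem 2

Put $\beta=|\sqrt m-\sqrt\Delta|/\sqrt n$. In both cases,
$$\beta\ge\frac{\varepsilon\max(\sqrt m,\sqrt\Delta)}{4\sqrt n}.$$
Let $s=\sigma$ in case (a), and $s=\sigma^*$ in case (b).

**First step: uniform rotations.** Apply Proposition 6 with $t^2=2\log(18\cdot2^kkmn)\le C(k+\log n)$. For $C_1$ large, we have $t\le\sqrt n$ and $\mu\ge\beta/6$. Conditioning all determinants to be positive multiplies the failure probability by at most $2^k$. For Haar matrices on $\mathrm{SO}(n)$, we thus have $s\ge\beta/6$ with probability at least $1-1/(2n)$.

**Second step: fast rotations.** In case (a), take a $1$-net $\{u_a\}$ of the unit vectors of $\mathcal K$, with log-cardinality at most $C\Delta$. Define
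$$F(A)=\min_a\ \min_{\substack{x\in\mathcal K\cap\mathbb B^{kn}\\ \langle x,u_a\rangle\ge1/2}}\ \max_{z\in\mathbb B^m}\ \langle z,Ax\rangle .$$
In case (b), take a $1$-net $\{u_a\}$ of the unit sphere of $\mathbb R^m$, with at most $3^m$ points. Define
$$F(A)=\min_a\ \min_{\substack{z\in\mathbb B^m\\ \langle z,u_a\rangle\ge1/2}}\ \max_{x\in\mathcal K\cap\mathbb B^{kn}}\ \langle z,Ax\rangle .$$
In both cases, homogeneity gives $s/2\le F\le s$.

Fix all rotations except $Q_i$. Then $F$ is a program of type (b), in $Q_i$ for the first case and in $Q_i^T$ for the second. Transposition preserves the laws of both kinds of rotation. The two index sets are $\mathcal D_i\cap\mathbb B^n$ and $P^T\mathbb B^m$, so $\chi\le C\max(\sqrt m,\sqrt\Delta)$.

Take $\Lambda=C_2(k/\varepsilon+\log n)$, choosing first $C_2$ and then $C_1$ sufficiently large. Assumption 1 holds because $m\le n$. Apply Theorem 1 once for each rotation. The total error is at most $k\chi/(\Lambda\sqrt n)\le\beta/24$, and the added failure probability is at most $k\mathrm e^{-\Lambda/2}\le1/(2n)$. With probability at least $1-1/n$, we conclude that
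$$s(A)\ge\beta/25,\qquad A=P[Q_1\ \cdots\ Q_k].$$

**Third step: success.** The ground truth is feasible for (2), and its weighted gauges are equal. Every output therefore satisfies $d_i:=Q_i^T(x_i^*-x_i^\natural)\in\mathcal D_i$. With $d=(d_1,\dots,d_k)$,
$$2\alpha\ge\Big\|M\sum_iQ_id_i\Big\|\ge s_m(M)\,\|Ad\|\ge s_m(M)\,\frac\beta{25}\,\|d\| .$$
This is (4).

**Fourth step: failure.** Since $\sigma^*(A)>0$, we have $A\mathcal K=\mathbb R^m$. Linear maps preserve relative interiors of convex sets, so $Ad=0$ for some $d\in\operatorname{ri}\mathcal K$.

The descent cone at $\hat x_i$ contains $-\hat x_i$ and has $d_i$ in its relative interior. It therefore contains $d_i+u\hat x_i$ for some $u>0$. For all small $v>0$, homogeneity gives
$$\gamma_{\hat{\mathcal A}_i}\Big(\hat x_i+\frac v{1+uv}\,d_i\Big)\le\frac{\gamma_{\hat{\mathcal A}_i}(\hat x_i)}{1+uv}<\gamma_{\hat{\mathcal A}_i}(\hat x_i).$$
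A small step along $(Q_id_i)_{i=1}^k$ thus preserves the measurements and strictly lowers every gauge. The ground truth does not solve (2). ∎
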